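# A Tempered In-Crowd Algorithm for Basis Pursuit Denoising at the Metric Entropy Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The in-crowd algorithm of Gill, Wang and Molnar solves basis pursuit denoising exactly, but its error bound covers only the initial stage of a run. We add a second, "tempered" working set, which also admits at most $L$ atoms per pass over the dictionary and is also pruned. The modified algorithm still halts at an exact solution. Given unit-norm columns and a bound $B$ on the $l_1$ norm of a solution, its objective error after $O(n)$ iterations is at most $B^2\varepsilon_n^2$, where $\varepsilon_n$ is the $n$th entropy number of the symmetric convex hull of the columns. This holds for every dictionary, data vector and regularization parameter. If the columns sample a $C^s$ function of $d$ variables, the error after $t$ iterations is $O(B^2t^{-1-2s/d})$, independently of the size of the matrix. For fixed $L$, this order is optimal among methods that admit $O(L)$ atoms per iteration. For each individual dictionary, the iteration bound is optimal among such methods up to two logarithmic factors, in the worst case over the data and the regularization parameter. The bounds count iterations, each of which now includes a determinant maximization problem on the working set.**

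***Index Terms*—Algorithms, basis pursuit denoising, metric entropy, optimization methods.**

## I. Introduction

### A. Basis Pursuit Denoising

Given an $M\times N$ matrix $\mathbf A$, data $\mathbf y$ and a parameter $\lambda>0$, basis pursuit denoising (BPDN) seeks a minimizer of

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_1.\tag{1}$$

When $N$ is large, it pays to work with few columns at a time. The in-crowd algorithm [1] admits the $L$ columns that most violate the optimality conditions, minimizes $f$ on the admitted set, and prunes the columns with zero coefficients.

The main theorem of [1] (Theorems 4.1 and A.1 there) states that this procedure halts at a global minimizer. It also states that $f$ contracts by a factor $1-\Theta^2/8$ per iteration while the residual $\mathbf r$ satisfies $\|\mathbf r\|_2\ge2\lambda/\Theta$ and $\|\mathbf r\|_2^2\ge2\lambda\|\mathbf x\|_1$, where $\Theta$ is a constant of the matrix. Once either condition fails, no rate is given.

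We modify the algorithm so that these guarantees persist and a rate holds throughout the run. The rate is governed by

$$\Gamma(z)=\max_{\nu}\ \ln\det\Big(\mathrm{Id}+z\sum_{j=1}^N\nu_jA_jA_j^T\Big),\tag{2}$$

where $\nu$ ranges over probability vectors. We prove that $O(\Gamma(z))$ iterations reduce the error to $B^2/z$, for every $z\ge1$. The algorithm is given $B$, but needs neither $z$ nor $\Gamma$. Our rates concern the modified algorithm, and we do not claim them for the original one.

### Notation

As in [1], the columns $A_j$ have unit length and $\mathbf r=\mathbf y-\mathbf A\mathbf x$. Unmarked norms are Euclidean. We fix a minimizer $\mathbf x^*$, write $f^*=f(\mathbf x^*)$, and fix $B>0$ with $\|\mathbf x^*\|_1\le B$. For $\mathbf y\ne\mathbf 0$, the choice $B=\|\mathbf y\|^2/(2\lambda)$ is always valid.

A vector is optimal if and only if $|\langle A_j,\mathbf r\rangle|\le\lambda$ for all $j$ and $\langle A_j,\mathbf r\rangle=\lambda\operatorname{sgn}(x_j)$ on its support. These conditions give

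$$f(\mathbf 0)-f^*=\tfrac12\|\mathbf A\mathbf x^*\|^2\le\tfrac12B^2.\tag{3}$$

### B. Organization of the Manuscript

Section II explains what $\Gamma$ measures, and Section III reviews earlier guarantees. Section IV presents the algorithm with its upper and lower iteration bounds. Section V discusses the cost of an iteration. The longer proofs appear in Appendixes A–C.

## II. Motivation and Background

### A. The Size of a Dictionary

The function $\Gamma$ is the value of a regularized optimal design problem. It is a continuous version of the maximal information gain of [2]. Concavity of the logarithm gives

$$\ln(1+z)\le\Gamma(z)\le M\ln(1+z/M)\le z,\qquad \Gamma(\rho z)\le\rho\,\Gamma(z)\quad(\rho\ge1).\tag{4}$$

Duplicating a column does not change $\Gamma$. More generally, $\Gamma$ is small when the columns are strongly dependent, which is when bounds based on conditioning deteriorate.

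Let $\mathcal K$ be the convex hull of the vectors $\pm A_j$. Its entropy number $\varepsilon_n$ is the least radius for which $2^n$ closed balls cover $\mathcal K$. Appendix B shows that $\Gamma(\varepsilon_n^{-2})=O(n)$.

### B. Imaging Dictionaries

In the application of [1], each column is the normalized response of a sensor array to a point source in a volume. Refining the grid of source locations increases $N$ and makes neighboring columns nearly parallel. However, if the response is a smooth function of location, then $\Gamma$ has a bound that holds for all grids. For an analytic response in three dimensions, this bound is $O(\ln^4(1+z))$.

## III. Solving BPDN

Conditional gradient methods and their fully corrective versions have error $O(B^2/t)$ on every dictionary [3], [4]. Cheng and Wong [5] analyze a working set method with pruning and obtain bounds polynomial in the inverse accuracy. For smooth dictionaries, Flinth, de Gournay and Weiss [6] and Pieper and Walter [7] prove eventual linear convergence, provided that the solution satisfies nondegeneracy conditions.

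Methods closely related to the in-crowd algorithm can be very slow. De Loera, Haddock and Rademacher [8] give an exponential example for Wolfe's method. Disser and Mosis [9] do so for Wolfe's original insertion rule and for the Lawson–Hanson algorithm.

Cutting-plane methods [10], [11] apply to the dual of (1). Their iteration counts are nearly linear in $M$ and logarithmic in the inverse accuracy. Clarkson's sampling scheme [12] finds exact solutions in an expected $O(M\log N)$ rounds, using subproblems of size $O(M^2)$. A bound polynomial in $M$ is therefore not new in itself. Our contribution is to replace the dimension by the entropy of the dictionary.

The closest earlier rates are those of Siegel and Xu [13] and Li and Siegel [14]. They show that orthogonal matching pursuit approximates points of $\mathcal K$ at the rate of the entropy numbers. That problem has no regularizer, and the iterates need not remain bounded in the norm defined by $\mathcal K$ [13]. Their proofs use the orthogonality of the residual to all previously chosen columns. In BPDN this orthogonality is replaced by inequalities, and pruning discards some of those. We are not aware of an earlier entropy rate for a working set method applied to (1).

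Several of our tools are borrowed.

- The tempered subproblem has the form used in confidence-weighted learning [15].
- Lemma A.1 adapts the inscribed ellipsoid inequality of Tarasov, Khachiyan and Erlikh [10].
- Lemma A.2 uses the contraction argument for Lewis weights [16] and the Kiefer–Wolfowitz condition [17].
- The volume comparison in Appendix B follows [14], and the bump construction in Appendix C is standard.

## IV. Tempered In-Crowd Optimization

The residual of an in-crowd subproblem is the projection of $\mathbf y$ onto a polyhedron. A new constraint may cut off this point while barely changing the objective. We therefore compute a second point, which is required to be the center of an ellipsoid inside a polyhedron of the same kind. Cutting off this center always produces a fixed amount of progress.

### A. The Tempered Subproblem

We first absorb $B$ into an extra coordinate. Put $\hat{\mathbf y}=(\mathbf y,B)$. Define the *lifted atoms* $a_j^\pm=(\pm A_j,1)$, each with cost $c_a=\lambda$, and $a_0=(\mathbf 0,1)$, with cost zero. For nonnegative weights $w$ on these atoms, let

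$$\varphi(w)=\tfrac12\Big\|\hat{\mathbf y}-\sum_aw_aa\Big\|^2+\sum_ac_aw_a,\qquad x_j(w)=w_{a_j^+}-w_{a_j^-}.$$

Then

$$\varphi(w)\ge f(\mathbf x(w))+\tfrac12(\|w\|_1-B)^2.\tag{5}$$

The minimum of $\varphi$ is $f^*$. To attain it, split $\mathbf x^*$ into its positive and negative parts and put weight $B-\|\mathbf x^*\|_1$ on $a_0$.

For a symmetric positive definite matrix $U$ of order $M+1$, put

$$K(U)=\tfrac12\operatorname{tr}(U^2-\mathrm{Id})-\ln\det U\ \ge0.$$

The *tempered subproblem* for a set $J$ of lifted atoms and a temperature $\tau>0$ is

$$\min_{m,U}\ F(m,U)=\tfrac12\|\hat{\mathbf y}-m\|^2+\tau^2K(U)\quad\text{subject to}\quad\langle a,m\rangle+\tau\|Ua\|\le c_a\ \ (a\in J).\tag{6}$$

At $\tau=0$, the optimal $m$ would be the ordinary residual obtained by minimizing $\varphi$ on $J$.

For nonnegative weights $v$ and $w$, define

$$H(v)=\min_U\Big\{K(U)+\sum_av_a\|Ua\|\Big\},\qquad g_\tau(w)=\tfrac12\|\hat{\mathbf y}\|^2-\varphi(w)+\tau^2H(w/\tau).$$

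Let $(m,U)$ be feasible and let $w$ be supported on $J$. Adding the constraints to $F$ with multipliers $w$, and minimizing over $m$, gives

$$F(m,U)\ \ge\ \tfrac12\|\hat{\mathbf y}\|^2-\varphi(w)+\tau^2K(U)+\tau\sum_aw_a\|Ua\|\ \ge\ g_\tau(w).\tag{7}$$

Thus $g_\tau$ is the Lagrange dual function. Problem (6) is convex, and it is strictly feasible because the last coordinate of $m$ can be made very negative. The gap in (7) can therefore be closed. We only require

$$F(m,U)-g_\tau(w)\le\eta\tau^2,\qquad\eta=1/120.\tag{8}$$

### B. The Tempered In-Crowd Algorithm

Fix an integer $L\ge1$. Ties may be broken arbitrarily.

Step 1) Start with $\mathbf x=\mathbf 0$, $I=\emptyset$, $J=\{a_0\}$ and $\tau=B$.

Step 2) Find a pair $(m,U)$ feasible for (6), and $w\ge0$ supported on $J$, satisfying (8). Remove from $J$ every atom with zero weight, except $a_0$.

Step 3) In one pass over $\mathbf A$, compute all $u_j=|\langle A_j,\mathbf r\rangle|$ and all violations $\langle a,m\rangle-c_a$.

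Step 4) If every $u_j\le\lambda$, return $\mathbf x$.

Step 5) Among the columns with $u_j>\lambda$, add to $I$ the $L$ with largest $u_j$, or all of them if there are fewer. Also add the columns that occur in $J$.

Step 6) Let $\mathbf x$ minimize $f$ among vectors supported on $I$. Replace $I$ by the support of $\mathbf x$ and update $\mathbf r$.

Step 7) If some violation in Step 3) is positive, add to $J$ the $L$ most violated atoms, or all violated atoms if there are fewer. Otherwise halve $\tau$.

Step 8) Repeat from Step 2).

We call an iteration *admitting* or *cooling* according to the branch taken in Step 7). Deleting all references to $J$, $m$ and $\tau$ gives the algorithm of [1].

### C. Convergence of the Algorithm

Let $\mathbf x_t$ be the vector after iteration $t$. If the algorithm has already halted, let $\mathbf x_t$ be its output.

*Theorem 4.1:* There is an absolute constant $C$ with the following property. For every $\mathbf A$ with unit columns, every $\mathbf y$, $\lambda>0$ and $L\ge1$, and every positive $B\ge\|\mathbf x^*\|_1$, the tempered in-crowd algorithm halts at a minimizer of (1). Moreover, for every $z\ge1$,

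$$f(\mathbf x_t)-f^*\le\frac{B^2}{z}\qquad\text{whenever }t\ge C\,\Gamma(z).\tag{9}$$

*Proof:* If Step 4) does not halt, the next subproblem contains the current support and a column of largest $u_j>\lambda$. Changing that coefficient alone lowers $f$ by at least $\frac12(u_j-\lambda)^2$. This is also the inequality from which [1] derives its decay bound, so that bound persists.

The value found in Step 6) depends only on $I$. No set can therefore recur, and the algorithm halts. At that point Steps 4) and 6) supply the optimality conditions.

The rate rests on three facts about a potential function.

- Item 1) Each admitting iteration raises the potential by at least $1/10$, despite pruning.
- Item 2) Each cooling iteration lowers it by at most a constant plus a multiple of an effective dimension. The same dimension controls the error at that iteration.
- Item 3) Until the required temperature is passed, the potential is at most $O(\Gamma(z))$, and so is the sum of all these dimensions.

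Appendix A proves these facts and obtains error at most $49B^2/z$ within $2050(1+\Gamma(z))$ iterations. Replacing $z$ by $49z$ and using (4) gives (9). ∎

*Corollary 4.2:* Under the hypotheses of Theorem 4.1, the following hold for all $t\ge1$.

i) For every dictionary,
$$f(\mathbf x_t)-f^*\le\frac{B^2}{M\,(e^{t/(CM)}-1)}\le\frac{CB^2}{t}.$$

ii) For every dictionary and every $n\ge1$, we have $f(\mathbf x_t)-f^*\le B^2\varepsilon_n^2$ once $t\ge7Cn$.

iii) Suppose that every column is a value of a map $\mathbf a:[0,1]^d\to\mathbb R^M$ whose $C^s$ Hölder norm is at most $\beta$, where $s>0$. Then
$$f(\mathbf x_t)-f^*\le C(s,d,\beta)\,B^2\,t^{-1-2s/d}.$$

iv) Suppose that $\mathbf a$ extends holomorphically to the complex $\rho$-neighborhood of the cube, with norm at most $\beta$ there. Then, for $z\ge1$, error $B^2/z$ is reached within $C(d,\rho,\beta)\ln^{d+1}(1+z)$ iterations.

The constants in iii) and iv) do not otherwise depend on $M$, $N$, $\mathbf y$, $\lambda$ or the sampling locations.

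*Proof:* For i), take $z=M(e^{t/(CM)}-1)$ and use (4). If this $z$ is less than one, use (3). The remaining parts follow in the same way from the bounds on $\Gamma$ in Appendix B. ∎

*Remark:* If the columns only have length at most one, as after rounding, the proof of Theorem 4.1 is unchanged with $\max\{\Gamma(z),\ln(1+z)\}$ in place of $\Gamma(z)$. Part i) is unaffected.

The rate also bounds the time to exact termination. Suppose that $\mathbf 0$ is not optimal. Let $\Delta$ be the smallest positive value of $\min\{f(\mathbf x):\operatorname{supp}\mathbf x\subseteq I\}-f^*$ over all sets $I$.

*Corollary 4.3:* The algorithm halts within $C\,\Gamma(2B^2/\Delta)+2$ iterations. Suppose instead that the columns have length at most one, and that $\lambda$ and all entries of $\mathbf A$ and $\mathbf y$ are multiples of $1/Q$ for an integer $Q\ge2$. Then it halts within $O(M^2\ln Q+M\ln(1+B))$ iterations, for any $N$.

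*Proof:* An iterate with error less than $\Delta$ is optimal, which proves the first claim.

Every restricted problem has a minimizer whose support $S$ indexes linearly independent columns. Indeed, one can otherwise move along a null vector, keeping $f$ constant, until a coefficient vanishes. The minimum is $\frac12\|\mathbf y\|^2-\frac12q^TG^{-1}q$, where $G=\mathbf A_S^T\mathbf A_S$ and $q=\mathbf A_S^T\mathbf y-\lambda\operatorname{sgn}(\mathbf x_S)$.

Both $Q^2G$ and $Q^2q$ are integral, and $\det(Q^2G)\le Q^{2M}$. Hence $q^TG^{-1}q$ is a multiple of $1/(Q^2\det(Q^2G))$, and $\Delta\ge\frac12Q^{-4M-2}$. Now apply Corollary 4.2 i). ∎

### D. Lower Iteration Bound

The vector $\mathbf x_t$ has at most $2Lt$ nonzero entries. As in [1], counting the nonzeros that must be produced gives a lower bound on the number of iterations. Here we count them for approximate solutions.

*Theorem 4.4:*

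i) There is an absolute $c>0$ with the following property. For every $\mathbf A$ with unit columns, every $B>0$, $z\ge32$ and $0<\lambda\le B/z$, there is a $\mathbf y$ with $\|\mathbf x^*\|_1\le B$ such that every $\mathbf x$ with $f(\mathbf x)-f^*\le B^2/z$ has at least
$$\frac{c\,\Gamma(z)}{\ln z\,\ln(2N)}$$
nonzero entries.

ii) For every $s>0$ and $d\ge1$ there are $\beta,c'>0$ with the following property. For all $\lambda,B>0$ and $k\ge1$, some problem satisfying the hypotheses of Corollary 4.2 iii) has $f(\mathbf x)-f^*\ge c'B^2k^{-1-2s/d}$ for every $\mathbf x$ with at most $k$ nonzero entries.

The proof is in Appendix C. For fixed $L$, consider methods that start from zero and admit $O(L)$ columns per iteration. Part i) shows that, on each dictionary, no such method can improve (9) by more than $O(\ln z\ln(2N))$ uniformly in $\mathbf y$ and $\lambda$. Part ii) shows that none can improve the order in Corollary 4.2 iii).

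## V. Computational Complexity

### A. Outer Loop Complexity

Step 3) multiplies $\mathbf A^T$ by $\mathbf r$ and by the first $M$ coordinates of $m$. This costs $O(MN)$ operations and is the only step that reads the whole dictionary.

A good value of $B$ need not be known. If $\mathbf 0$ is not optimal, then
$$0<\|\mathbf A^T\mathbf y\|_\infty-\lambda\le\|\mathbf x^*\|_1\le\|\mathbf y\|^2/(2\lambda).$$
One may keep a tempered working set for each value in a dyadic grid covering this interval, and feed all of them to Step 5). Extra columns do not affect the proof. Theorem 4.1 then holds with $B\le2\|\mathbf x^*\|_1$, at the price of logarithmically many working sets.

### B. Inner Loop Complexity

By the stationarity conditions of (6), the optimal $m-\hat{\mathbf y}$ lies in the span of $J$, and the optimal $U$ is the identity on the orthogonal complement of that span. Step 2) is thus a convex problem with $O(|J|^2)$ variables, where $|J|\le Lt+1$. Its data are the costs and the inner products among $\hat{\mathbf y}$ and the atoms of $J$.

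It is a determinant maximization problem of the kind treated by interior point methods [18], and it is solved only to the tolerance (8). It is nevertheless more expensive than Step 6). We have not optimized the constants, and we make no claim about running times in practice.

## VI. Conclusion

Adding a tempered working set extends the error guarantee of the in-crowd algorithm from the initial stage to the whole run, while preserving pruning and exact termination. The rate needs no incoherence or nondegeneracy assumption, and it improves as the entropy of the dictionary decreases. For fixed $L$, the iteration count is optimal on Hölder classes and nearly optimal on each dictionary, in the worst-case senses of Theorem 4.4. We leave open whether a cheaper subproblem gives the same rate.

## Appendix A
## Error Decay Bound

The first lemma measures the effect of cutting off the center.

*Lemma A.1:* Let $(m,U)$ and $(m',U')$ be feasible for (6), with the same $J$ and $\tau$. Suppose that a lifted atom $b$ satisfies
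$$\langle b,m\rangle\ge c_b\ge\langle b,m'\rangle+\tau\|U'b\|.$$
Then some feasible pair $(\bar m,\bar U)$ satisfies
$$F(\bar m,\bar U)\le\tfrac12F(m,U)+\tfrac12F(m',U')-\tfrac12\tau^2\ln\tfrac98.$$

*Proof:* Choose an invertible $T$ and a positive diagonal $\Lambda$ with $U^2=TT^T$ and $U'^2=T\Lambda^2T^T$. Put
$$\omega_a=\|Ua\|=\|T^Ta\|,\qquad\omega'_a=\|U'a\|=\|\Lambda T^Ta\|.$$
Let $\bar m=(m+m')/2$ and $\xi=(m-m')/(2\tau)$. Below, "average" means the average over the two given pairs. The quantity $\frac12\|\hat{\mathbf y}-\bar m\|^2$ is smaller than its average by $\frac12\tau^2\|\xi\|^2$.

For $a\in J$, the scaled slacks $\sigma_a=(c_a-\langle a,m\rangle)/\tau$ and $\sigma'_a=(c_a-\langle a,m'\rangle)/\tau$ satisfy $\sigma_a\ge\omega_a$ and $\sigma'_a\ge\omega'_a$. Feasibility of $(\bar m,\bar U)$ means that $\|\bar Ua\|\le(\sigma_a+\sigma'_a)/2$ for all $a\in J$.

*Case 1: $\omega'_b\le\omega_b/2$.* Then some $\Lambda_{ii}\le1/2$. Take
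$$\bar U^2=T\Big(\frac{\mathrm{Id}+\Lambda}{2}\Big)^2T^T.$$
The triangle inequality gives feasibility, and $\operatorname{tr}\bar U^2$ is at most its average. The quantity $\ln\det\bar U$ exceeds its average by
$$\sum_i\ln\frac{1+\Lambda_{ii}}{2\sqrt{\Lambda_{ii}}}\ge\tfrac12\ln\tfrac98.$$

*Case 2: $\omega'_b>\omega_b/2$.* Put $P=T\Lambda T^T$ and take $\bar U^2=P+\xi\xi^T$. Cauchy–Schwarz gives $a^TPa\le\omega_a\omega'_a$ for every $a$. Since $\sigma'_a-\sigma_a=2\langle a,\xi\rangle$, we have for $a\in J$
$$\|\bar Ua\|^2\le\sigma_a\sigma'_a+\langle a,\xi\rangle^2=\Big(\frac{\sigma_a+\sigma'_a}{2}\Big)^2.$$
The pair is therefore feasible.

The trace of $\bar U^2$ exceeds its average by at most $\|\xi\|^2$. The resulting increase in $F$ is cancelled by the decrease at $\bar m$. Finally, $\ln\det\bar U$ exceeds its average by $\frac12\ln(1+\xi^TP^{-1}\xi)$. The hypothesis gives $\langle b,\xi\rangle\ge\omega'_b/2$, so
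$$\xi^TP^{-1}\xi\ge\frac{\langle b,\xi\rangle^2}{b^TPb}\ge\frac{\omega'_b}{4\omega_b}>\frac18.\qquad∎$$

The objective defining $H(v)$ is strictly convex and tends to infinity as $U$ becomes singular or unbounded. It therefore has a unique minimizer $U_v$. Define the *effective dimension*
$$D(v)=\sum_av_a\|U_va\|.$$
The function $H$ is nondecreasing in each weight. Using $K\ge0$ and testing the matrices $\mathrm{Id}$ and $U_v$, we obtain

$$0\le D(v)\le H(v)\le\sqrt2\,\|v\|_1,\qquad H(\rho v)\le H(v)+(\rho-1)D(v)\quad(\rho>0).\tag{10}$$

*Lemma A.2:*

i) If $v\le v'$ entrywise, then $D(v)\le D(v')$.

ii) If $z>0$ and $\gamma=1+\Gamma(z)$, then $H(v)\le\gamma+\|v\|_1\sqrt{\gamma/z}$.

*Proof:* i) Write $\Sigma=U_v^2$ and $\omega_a=\|U_va\|>0$, and use primes for the same quantities at $v'$. Stationarity with respect to $\Sigma$ gives
$$\Sigma^{-1}=\mathrm{Id}+\sum_a\frac{v_a}{\omega_a}aa^T.$$
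Multiplying by $\Sigma$ and taking traces shows that $D(v)=\operatorname{tr}(\mathrm{Id}-\Sigma)$.

Let $\kappa=\max_a\omega'_a/\omega_a$. If $\kappa>1$, stationarity gives $\Sigma'^{-1}\succeq\Sigma^{-1}/\kappa$. Then $\omega'_a\le\sqrt\kappa\,\omega_a$ for every $a$, a contradiction. Hence $\kappa\le1$, and stationarity now gives $\Sigma'\preceq\Sigma$. The trace formula proves i).

ii) Let $W=z\sum_j\nu_jA_jA_j^T$ attain the maximum in (2). Moving $\nu$ toward any single column cannot increase the objective. Therefore

$$z\,A_j^T(\mathrm{Id}+W)^{-1}A_j\le n_z:=\operatorname{tr}\big(W(\mathrm{Id}+W)^{-1}\big)\le\Gamma(z)\qquad\text{for all }j.\tag{11}$$

The last step uses $\mu/(1+\mu)\le\ln(1+\mu)$.

Take $U^2$ block diagonal, with blocks $(\mathrm{Id}+W)^{-1}$ and $(1+z)^{-1}$. Then $\|Ua\|^2\le\gamma/z$ for every lifted atom. Since $U\preceq\mathrm{Id}$, we also have $K(U)\le\frac12\Gamma(z)+\frac12\ln(1+z)\le\gamma$. ∎

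The next lemma bounds the effective dimensions at all temperatures together. This avoids a factor equal to the number of temperatures.

*Lemma A.3:* Suppose that $\|v_i\|_1\le5\cdot2^i$ for $0\le i<k$. Then $\sum_{i<k}D(v_i)\le3H(\bar v)$ for some $\bar v\ge0$ with $\|\bar v\|_1\le10\cdot2^k$.

*Proof:* Set $\bar v_{-1}=0$ and $\bar v_i=v_i+\frac32\bar v_{i-1}$. By induction, $\|\bar v_i\|_1\le20\cdot2^i$. Monotonicity of $H$, (10) and Lemma A.2 i) give
$$H(\bar v_{i-1})\le H(\tfrac23\bar v_i)\le H(\bar v_i)-\tfrac13D(\bar v_i)\le H(\bar v_i)-\tfrac13D(v_i).$$
Sum over $i$ and take $\bar v=\bar v_{k-1}$. ∎

*Theorem A.4:* Let $z\ge1$ and $\gamma=1+\Gamma(z)$. Then $f(\mathbf x_t)-f^*\le49B^2/z$ for all $t\ge2050\gamma$.

*Proof:* Steps 2) and 7) do not depend on $\mathbf x$, so we may regard them as continuing after the algorithm halts. Let $\tau_t,m_t,U_t,w_t$ be the quantities in Step 2) of iteration $t$. Define
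$$v_t=\frac{w_t}{\tau_t},\qquad e_t=\frac{\varphi(w_t)-f^*}{\tau_t^2}\ge0,\qquad\Psi_t=H(v_t)-e_t.$$
Equivalently, $\tau_t^2\Psi_t=g_{\tau_t}(w_t)-\frac12\|\hat{\mathbf y}\|^2+f^*$. By (5) and Steps 5) and 6),

$$f(\mathbf x_t)-f^*\le\tau_t^2e_t.\tag{12}$$

By (7) and (8), every $w\ge0$ supported on the set $J$ with which iteration $t$ begins satisfies

$$\Psi_t\ge H(w/\tau_t)-\frac{\varphi(w)-f^*}{\tau_t^2}-\eta.\tag{13}$$

*Size of the weights.* In (13), put weight $B$ on $a_0$ and zero elsewhere, so that $\varphi(w)=f(\mathbf 0)$. By (3), $\Psi_t\ge-B^2/(2\tau_t^2)-\eta$. In particular, $\Psi_1\ge-\frac12-\eta$. Using also (5), (10) and $\tau_t\le B$,
$$\tfrac12(\|w_t\|_1-B)^2\le\tau_t^2e_t\le\sqrt2\,B\|w_t\|_1+(\tfrac12+\eta)B^2.$$
It follows that

$$\|w_t\|_1\le5B.\tag{14}$$

*Admitting iterations.* Apply Lemma A.1 to $(m_t,U_t)$ and $(m_{t+1},U_{t+1})$. Take $J$ to be the pruned set of iteration $t$, and $b$ to be any atom admitted in its Step 7). Both pairs are feasible for this $J$, and $w_t$ is supported on it. Hence (7) and (8) give, with $\tau=\tau_t$,
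$$g_\tau(w_t)\le F(\bar m,\bar U)\le\tfrac12g_\tau(w_t)+\tfrac12g_\tau(w_{t+1})+\eta\tau^2-\tfrac12\tau^2\ln\tfrac98.$$
Thus

$$\Psi_{t+1}\ge\Psi_t+\ln\tfrac98-2\eta\ge\Psi_t+\tfrac1{10}.\tag{15}$$

*Cooling iterations.* Here $\langle a,m_t\rangle\le c_a$ for every lifted atom. Consequently $\varphi(w)\ge\langle\hat{\mathbf y},m_t\rangle-\frac12\|m_t\|^2$ for all $w\ge0$. Minimizing over $w$ gives
$$\tfrac12\|\hat{\mathbf y}-m_t\|^2\ge\tfrac12\|\hat{\mathbf y}\|^2-f^*.$$
Substituting this into (8) yields $e_t\le H(v_t)-K(U_t)+\eta$.

Next, (7) and (8) give $K(U_t)+\sum_av_{t,a}\|U_ta\|\le H(v_t)+\eta$. Testing $U_t$ in the definition of $H(v_t/2)$ then shows that
$$2H(v_t/2)\le K(U_t)+H(v_t)+\eta.$$
Finally, (10) and Lemma A.2 i) give $H(v_t)-H(v_t/2)\le D(v_t/2)\le D(v_t)$. Together these estimates yield

$$e_t\le2D(v_t)+2\eta.\tag{16}$$

Pruning keeps the support of $w_t$, so we may use $w=w_t$ in (13) at iteration $t+1$. This gives

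$$\Psi_{t+1}\ge H(2v_t)-4e_t-\eta\ge\Psi_t-6D(v_t)-7\eta.\tag{17}$$

*Counting.* Choose the integer $k\ge0$ with $2^k\le\sqrt{\gamma z}<2^{k+1}$. Both $\ln z$ and $\ln\gamma$ are at most $\Gamma(z)$, so $k\le\Gamma(z)/\ln2$.

Consider any iteration $t$ with $\tau_t\ge B2^{-k}$. By (14) and Lemma A.2 ii),
$$\Psi_t\le H(v_t)\le6\gamma.$$
At most $k$ cooling iterations precede it. The one at temperature $B2^{-i}$ has $\|v\|_1\le5\cdot2^i$. By Lemmas A.3 and A.2 ii), their effective dimensions sum to at most $33\gamma$. Summing (15) and (17) therefore gives
$$\frac{t-1-k}{10}\le6\gamma+\tfrac12+\eta+198\gamma+7\eta k,$$
and hence $t\le2050\gamma$.

In particular, a cooling iteration at temperature $B2^{-k}$ occurs by time $2050\gamma$. At that iteration $D(v_t)\le H(v_t)\le6\gamma$, so (12) and (16) give
$$f(\mathbf x_t)-f^*\le\frac{4B^2}{\gamma z}(12\gamma+2\eta)\le\frac{49B^2}{z}.$$
Later iterations cannot increase $f$. ∎

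## Appendix B
## Bounds on $\Gamma$

*Entropy.* Suppose that $2^n$ balls of radius $\delta$ cover $\mathcal K$. Take a set $S$ of $k$ linearly independent columns, with Gram matrix $G_S$. Their symmetric convex hull has $k$-dimensional volume $2^k\sqrt{\det G_S}/k!$. Each covering ball meets their span in a set of volume at most $\delta^k\pi^{k/2}/(k/2)!$.

The duplication formula gives $k!\le2^k((k/2)!)^2$. Comparing the volumes, we obtain
$$\det G_S\le4^n\,k!\,(\pi\delta^2/2)^k.$$
This also holds, trivially, for dependent columns. Expand the determinant in principal minors and use $\sum_{|S|=k}\prod_{j\in S}\nu_j\le1/k!$. The result is
$$\det\Big(\mathrm{Id}+z\sum_j\nu_jA_jA_j^T\Big)=\sum_Sz^{|S|}\det G_S\prod_{j\in S}\nu_j\le4^n\sum_{k\ge0}\Big(\frac{\pi z\delta^2}{2}\Big)^k.$$
Thus $\Gamma(1/(\pi\delta^2))\le(2n+1)\ln2$. By (4), for $n\ge1$,
$$\Gamma(\varepsilon_n^{-2})\le\pi(2n+1)\ln2\le7n.$$
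Since $\varepsilon_n\le1$, this proves Corollary 4.2 ii).

*Smoothness.* Suppose that every column lies within distance $\delta_n$ of some fixed subspace of dimension at most $n$. For any $\nu$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $z\sum_j\nu_jA_jA_j^T$ then satisfy

$$\sum_{i>n}\mu_i\le z\delta_n^2,\qquad\text{and so}\qquad\mu_{2n}\le z\delta_n^2/n.\tag{18}$$

Under the hypothesis of Corollary 4.2 iii), divide the cube into cubes of side $h$. On each, a Taylor polynomial approximates $\mathbf a$ to within $O(h^s)$. The coefficient vectors of all these polynomials span $O(h^{-d})$ dimensions. Hence $\delta_n=O(n^{-s/d})$.

Together with $\mu_1\le z$, (18) now gives $\mu_i\le C_1z\,i^{-1-2s/d}$ for all $i$. Consequently
$$\Gamma(z)\le\int_0^\infty\ln\big(1+C_1z\,u^{-1-2s/d}\big)\,du=C_2\,z^{d/(d+2s)},$$
with constants depending only on $s$, $d$ and $\beta$. This proves iii).

Under the hypothesis of iv), truncating the tensor Chebyshev expansion of $\mathbf a$ gives $\delta_n\le C_3\exp(-c_3n^{1/d})$, with constants depending only on $d$, $\rho$ and $\beta$. By (18), $\Gamma(z)\le n\ln(1+z)+z\delta_n^2$. Taking $n$ to be a sufficiently large multiple of $\ln^d(1+z)$ proves iv). ∎

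## Appendix C
## Sparsity of Approximate Solutions

*Proof of Theorem 4.4 i):* By scaling, assume that $B=1$. Put $z_0=z/16\ge2$, so that $\Gamma(z)\le16\Gamma(z_0)$.

For $\zeta>0$, let $W$ attain $\Gamma(\zeta)$, and let $n_\zeta$ be as in (11). Then
$$\Gamma(\zeta)-\Gamma(\zeta/2)\le\ln\det(\mathrm{Id}+W)-\ln\det(\mathrm{Id}+W/2)\le n_\zeta.$$
Sum over $\zeta=z_02^{-i}$ for $0\le i<\lceil\log_2z_0\rceil$, and use $\Gamma(1)\le1$. We find a $\zeta\le z_0$ with
$$n:=n_\zeta\ge\frac{\Gamma(z_0)-1}{\lceil\log_2z_0\rceil}.$$

If $n<1$ or $\Gamma(z_0)<2$, then $\Gamma(z)=O(\ln z)$, and it suffices to force one nonzero entry. The choice $\mathbf y=A_1$ does so, because then $f(\mathbf 0)-f^*=\frac12(1-\lambda)^2>1/z$. We may therefore assume that $n\ge1$ and that $n$ is at least a constant multiple of $\Gamma(z)/\ln z$.

We first find a ball inside $\mathcal K$. Let $\nu$ and $W$ be optimal at $\zeta$, and set
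$$b_j=\sqrt{\zeta/n}\,(\mathrm{Id}+W)^{-1/2}A_j.$$
By (11), $\|b_j\|\le1$. The matrix $\sum_j\nu_jb_jb_j^T$ has trace one and is at most $\mathrm{Id}/n$. In particular, $\|b_j\|=1$ whenever $\nu_j>0$.

Draw $k=\lfloor n\rfloor$ indices independently from $\nu$. The Gram matrix $G$ of the corresponding $b_j$ has trace $k$, and
$$\mathbb E\operatorname{tr}G^2\le k+k^2/n\le2k.$$
Fix a draw with $\operatorname{tr}G^2\le2k$. The eigenvalues of $G$ that are at least $1/2$ sum to at least $k/2$. By Cauchy–Schwarz, their number $q$ is at least $k/8\ge n/16$.

The Gram matrix of the sampled columns $A_j$ dominates $(n/\zeta)G$. Coefficient vectors in $\mathbb R^k$ of length at most $k^{-1/2}$ have $l_1$ norm at most one. Hence $\mathcal K$ contains the centered ball of radius $\rho=(2z_0)^{-1/2}$ in some $q$-dimensional subspace $E$.

Choose $\mathbf y$ uniformly on the boundary sphere of this ball, and put $l=\lfloor q/(5\ln(2N))\rfloor$. Fix a subspace $V$ spanned by at most $l$ columns. Its projection $V'$ onto $E$ has some dimension $l'\le l$. The projection of $\mathbf y$ onto $V$ is no longer than its projection onto $V'$. With independent chi-square variables, it follows that
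$$\Pr\big\{\operatorname{dist}(\mathbf y,V)^2\le\rho^2/2\big\}\le\Pr\{\chi^2_{l'}\ge\chi^2_{q-l'}\}\le\mathbb E\,e^{(\chi^2_{l'}-\chi^2_{q-l'})/4}\le3^{l/2}(2/3)^{q/2}.$$
There are $N^l$ tuples of $l$ columns, and $N^l3^{l/2}(2/3)^{q/2}<1$. Some $\mathbf y$ therefore avoids all these events.

For this $\mathbf y$, every $\mathbf x$ with at most $l$ nonzeros has $f(\mathbf x)>\rho^2/4=2/z$. On the other hand, $\mathbf y\in\mathcal K$ gives $f^*\le\lambda\le1/z$ and $\|\mathbf x^*\|_1\le f^*/\lambda\le1$. Error at most $1/z$ thus requires at least $l+1>n/(80\ln(2N))$ nonzeros. ∎

*Proof of Theorem 4.4 ii):* Let $l$ be the least integer with $n=l^d\ge2k$. Let $u_1,\dots,u_n$ be the centers of the cubes of side $1/l$ that tile $[0,1]^d$. Fix a smooth function $\psi$ supported inside $(-\frac12,\frac12)^d$, with $\psi(0)=1$. Put $\kappa=l^{-s}/2$ and
$$\mathbf a(u)=\sqrt{1-\kappa^2}\,\mathbf e_0+\kappa\sum_{j=1}^n\psi\big(l(u-u_j)\big)\,\mathbf e_j,$$
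where $\mathbf e_0,\dots,\mathbf e_n$ are orthonormal. The summands have disjoint supports, so the $C^s$ norm of $\mathbf a$ is bounded in terms of $s$ and $d$. The columns $A_j=\mathbf a(u_j)$ have unit length.

Let every entry of $\mathbf x^*$ equal $B/n$, and set $\mathbf y=\mathbf A\mathbf x^*+\lambda\mathbf e_0/\sqrt{1-\kappa^2}$. Every column has inner product $\lambda$ with the residual, so $\mathbf x^*$ is optimal. If $\mathbf x$ has at most $k$ nonzeros, then
$$f(\mathbf x)-f^*\ge\tfrac12\|\mathbf A(\mathbf x-\mathbf x^*)\|^2\ge\frac{\kappa^2(n-k)B^2}{2n^2}\ge\frac{B^2}{16}\,n^{-1-2s/d}.$$
Since $n\le2^{d+1}k$, the claim follows. ∎
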